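# Level-Set Geometry and Optimal Movement for Online Optimization with Evolving Feasible Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex optimization with nested evolving feasible sets (CONES), a learner minimizes a known convex objective over shrinking convex sets while keeping both regret and movement small. Over the class of strongly convex objectives, the optimal movement is known to be $\Theta(\sqrt{\log T})$. We ask how much movement a *given* objective requires.

For every Lipschitz convex objective, we bound the optimal movement from both sides by one static quantity: the length of the longest "ladder" of sublevel caps of height $\Theta(\log T)$. A single algorithm attains the upper bound. In dimension at least two, every nonconstant objective requires $\Omega(\sqrt{\log T})$ movement, so none is easier than a strongly convex one. For a norm, the rate is determined by its modulus of convexity. For smooth objectives without degenerate critical points, the rate is either $\Theta(\sqrt{\log T})$ or $\Omega(\log^{2/3}T)$. In the plane, under a boundary condition, the exponents below $3/4$ form the discrete series $\frac12,\frac23,\frac57,\frac8{11},\ldots$, and each is attained by a polynomial.

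## 1 Introduction

When constraints keep tightening, re-solving an optimization problem after every change can make the solution travel very far. The CONES model of Krishna, Balasundaram and Vaze [9] asks how much of this travel can be avoided if decisions only have to be good on average. A convex objective $f$ is known, nested convex sets arrive one at a time, and the learner picks a point in each. Regret is measured against the minimum of $f$ over the last set.

Sarkar and Chakrabartty [11] showed that $O(\sqrt{\log T})$ movement suffices when $f$ is strongly convex. They matched this with a lower bound for the one objective $\frac12\|x\|^2$. They also obtained movement independent of $T$ when $f$ grows linearly away from each constrained minimizer set.

In this model the objective is fixed before play begins, so it is natural to ask for the optimal movement of each objective separately. Is any objective easier than a strongly convex one? Is strong convexity needed for the rate $\sqrt{\log T}$? Which other rates occur?

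The answers depend on the shape of the level sets. The objectives $\|x\|_2$, $\|x\|_2^2$ and $\|x\|_2^{10}$ grow very differently, yet all have rate $\sqrt{\log T}$. In contrast, a single point where a smooth level set loses its curvature raises the rate to at least $\log^{2/3}T$.

**The main algorithmic idea.** A rise in the constrained optimum lowers the regret of all earlier rounds. We spread this gain over all later rounds by a fixed formula, which gives a tolerance for each round. A general convex-body chaser then follows the feasible points that are optimal up to this tolerance. Its movement is at most $d$ times the length of the best offline path through these sets. Conversely, an adversary who presents the same feasible sets more slowly can force any low-regret learner to trace such a path. What remains is a geometric problem.

### 1.1 Results

Let $\mathsf M_f^*(T)$ be the minimax movement for a nonconstant objective $f$ in dimension $d\ge2$. The permitted regret may be anywhere from an inverse polynomial in $T$ to $T^\beta$, with $\beta<1$. Asymptotic constants may depend on $f$ and its domain.

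**Arbitrary objectives.** Definition 3.2 introduces a geometric function $\Gamma_f$. Corollary 4.3 gives
$$\Gamma_f(c\log T)\le \mathsf M_f^*(T)\le dD+d\,\Gamma_f(C\log T),$$
where $D$ is the diameter of the domain. If $f$ is $C^1$ and has no critical point, then $\mathsf M_f^*(T)=\Theta(\Gamma_f(\log T))$ (Proposition 5.6).

**The two extreme rates.** Every $f$ has $\mathsf M_f^*(T)=\Omega(\sqrt{\log T})$ (Theorem 5.3). If $f$ has a unique minimizer, the rate is $\Theta(\log T)$ when some level set contains a segment, and $o(\log T)$ otherwise (Theorem 5.5).

**Norms.** If $f$ is a norm with inverse modulus of convexity $\omega$, and the domain is a neighborhood of the origin, then
$$\mathsf M_f^*(T)=\Theta\big(\log T\cdot\omega(1/\log T)\big)$$
(Theorem 5.7). For the $\ell_p$ norm with $1<p<\infty$, the exponent of $\log T$ is $1-1/\max\{2,p\}$.

**Smooth objectives.** Let $f$ be $C^4$ with no degenerate critical point. The rate is $\Theta(\sqrt{\log T})$ if $e^f$ is strongly convex, and $\Omega(\log^{2/3}T)$ otherwise (Theorem 6.2). For $C^\infty$ objectives in the plane whose level curves have positive curvature at the boundary of the domain, the only other rates with exponent below $3/4$ are
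$$\Theta\big((\log T)^{\frac{3b-1}{4b-1}}\big),\qquad b=1,2,3,\ldots$$
All of them occur (Theorem 6.3).

## 2 Related work

**Convex optimization with nested feasible sets.** The closest work is [11]. Our lower bound uses its waiting adversary, its accounting of regret credit, and its reduction to the mean policy. Zigzagging minimizers already appear in the lower bounds of [9, 11] for the quadratic objective. The new step is to find them inside an arbitrary convex function.

Restricting play to sublevel sets, and treating a rise of the optimum as a budget, both go back to [9]. For general convex objectives and unrestricted sequences, the best earlier guarantee we know is regret $O(T^{1-\beta})$ with movement $O(T^\beta)$ [9].

Appendix A of [11] discusses a logarithmic lower bound for $c\|x\|_2$ that was proposed in the first version of [9] and later removed. Our results show that the rate for this objective is $\Theta(\sqrt{\log T})$. One guarantee of [11] is stronger than ours: it has nonpositive regret, whereas we allow a positive, polynomially small amount.

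**Convex-body chasing.** The problem is due to Friedman and Linial [7]. Its competitive ratio is $O(d)$ [1, 12], and this is tight [5]. For nested requests, the bound $O(\sqrt{d\log d})$ of [3] was recently improved to the optimal $O(\sqrt d)$ [4]. We use these algorithms as black boxes.

**Convexity and singularities.** The modulus of convexity was introduced by Clarkson [6]. Nordlander [10] proved that no norm is more convex than the Euclidean one, and Theorem 5.3 is an analogue for movement. The normal form in Section 6.2 is an elementary case of the splitting lemma of singularity theory [2].

**Access used by the algorithm.** We assume exact constrained minimization and an exact chaser, and make no claim about running time.

**Organization.** Section 3 sets up the model and defines ladders. Section 4 proves the general bounds. Sections 5 and 6 evaluate them.

## 3 The model and a geometric tool

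### 3.1 The minimax movement of an objective

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The domain $X\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$. The objective $f:X\to\mathbb R$ is convex and $G$-Lipschitz. The *oscillation* of $f$ on a set is its maximum minus its minimum there. We assume that its oscillation $V$ on $X$ is positive.

On round $t$ the learner sees a nonempty compact convex set $S_t\subseteq S_{t-1}$, where $S_0=X$, and plays $x_t\in S_t$. Put
$$v_t=\min_{S_t}f,\qquad \mathsf{Reg}_t=\sum_{s=1}^t f(x_s)-tv_t,\qquad \mathsf M_T=\sum_{t=2}^T\|x_t-x_{t-1}\|.$$

Let $\mathsf M_f^*(T,R)$ be the infimum of the worst-case expected movement over randomized algorithms with $\mathbb E\,\mathsf{Reg}_T\le R$ on every sequence. We write $\mathsf M_f^*(T)=\mathsf M_f^*(T,R_T)$, where $T^{-\beta'}\le R_T\le T^\beta$ for large $T$, with fixed $\beta'\geq 0$ and $\beta<1$. The results hold for every such choice. Unless stated otherwise, constants may depend on $f,X,d,\beta,\beta'$.

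### 3.2 Convex-body chasing

**Theorem 3.1 (Sellke [12]).** *There is a deterministic online rule* Chase *with the following property. Given $x_0\in\mathbb R^d$ and nonempty compact convex sets $K_1,\ldots,K_T$, not necessarily nested, it returns points $x_t\in K_t$ such that*
$$\sum_{t=1}^T\|x_t-x_{t-1}\|\le d\sum_{t=1}^T\|y_t-y_{t-1}\|$$
*whenever $y_0=x_0$ and $y_t\in K_t$ for all $t\geq 1$.*

### 3.3 Ladders

**Definition 3.2 (Ladder).** A ladder with $n$ rungs consists of nonempty compact convex sets $X\supseteq Q_1\supseteq\cdots\supseteq Q_n$ and tolerances $\varepsilon_1,\ldots,\varepsilon_n>0$. With $q_k=\min_{Q_k}f$, its *caps* are
$$C_k=\{x\in Q_k: f(x)\le q_k+\varepsilon_k\}.$$
Its *length* is the minimum of $\sum_{k=2}^n\|y_k-y_{k-1}\|$ over $y_k\in C_k$. Its *height* is $\sum_{k=1}^n\log(2+r_k)$, where
$$r_1=\frac V{\varepsilon_1},\qquad r_k=\frac{\varepsilon_{k-1}+q_k-q_{k-1}}{\varepsilon_k}\quad(k\ge2).$$
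Let $\Gamma_f(H)$ be the supremum of the lengths of ladders of height at most $H$, or $0$ if there are none.

A rung adds little height when its tolerance is comparable to the previous tolerance and to the latest rise in value. The definition involves no learner and no regret.

## 4 An arbitrary objective: ladders determine the movement

### 4.1 The upper bound

> **Algorithm 1: Chasing with a decaying tolerance**
>
> **Input:** objective $f$ and regret allowance $R\in(0,V]$.
>
> Start Chase at any point of $X$. For $t=1,2,\ldots$:
> 1. Observe $S_t$ and compute $v_t$.
> 2. Set $A_t=R+\sum_{s=2}^t s(s-1)(v_s-v_{s-1})$ and $\tau_t=\dfrac{A_t}{t(t+1)}$.
> 3. Give $K_t=\{x\in S_t: f(x)\le v_t+\tau_t\}$ to Chase and play its response.

**Theorem 4.1 (Upper bound).** *Algorithm 1 has $\mathsf{Reg}_t\le R$ for every $t$. Let $Z=T^2V/R$. For every input there is a ladder of height at most $\log(10Z^5)$, with sets taken from $S_1,\ldots,S_T$, whose length $L$ satisfies $\mathsf M_T\le d(D+L)$.*

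*Proof.* Since $\sum_{i\ge s}\frac1{i(i+1)}=\frac1s$,
$$\sum_{i=1}^t\tau_i\le R+\sum_{s=2}^t(s-1)(v_s-v_{s-1})=R+\sum_{i=1}^t(v_t-v_i).$$
Together with $f(x_i)\le v_i+\tau_i$, this proves the regret bound.

The definition of $A_t$ also gives
$$v_s-v_t\le\frac{A_s-A_t}{t(t+1)}\qquad(t\le s).\tag{1}$$
Divide the rounds into consecutive blocks. A block starting at round $i$ ends at the last $s\le T$ with $A_s\le\frac32A_i$. Let $s_1<\cdots<s_n=T$ be the block ends. Since $A_1=R$ and $A_T\le T^2V$, we have $(3/2)^{n-1}\le Z$, and hence $5^{n-1}\le Z^4$.

Take $Q_k=S_{s_k}$ and $\varepsilon_k=\tau_{s_k}/3$. For $t$ in block $k$ we have $A_{s_k}\le\frac32A_t$. Therefore $\varepsilon_k\le\tau_t/2$, and (1) gives $q_k\le v_t+\tau_t/2$. So $C_k\subseteq K_t$. An offline path can thus spend all of block $k$ at one point of $C_k$, and Theorem 3.1 gives $\mathsf M_T\le d(D+L)$.

It remains to bound the height. Put $\pi_k=s_k(s_k+1)$. For $k\ge2$, inequality (1) gives $\varepsilon_{k-1}+q_k-q_{k-1}\le A_{s_k}/\pi_{k-1}$, so $2+r_k\le5\pi_k/\pi_{k-1}$. Also $2+r_1\le5\pi_1V/R$. Multiplying,
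$$\prod_{k=1}^n(2+r_k)\le 5^n\,T(T+1)\,V/R\le10Z^5.\qquad\square$$

### 4.2 A matching lower bound

**Theorem 4.2 (Lower bound).** *Fix a ladder of height $H$ and length $L$, and let $T\ge(1+R/V)e^H$. Suppose a randomized algorithm has $\mathbb E\,\mathsf{Reg}_T\le R$ on every nested sequence of length $T$ whose terms are sets of the ladder. Then $\mathbb E\,\mathsf M_T\ge L$ on one such sequence.*

**Proof idea and relation to the earlier lower bound.** As in [11, Theorem 4.4], the adversary repeats each set until the learner enters its cap. The height of the ladder bounds the logarithm of the total waiting time.

*Proof.* Replace each action by its mean over the random seed, as in [11, Lemma 4.3]. By convexity the resulting deterministic policy is feasible. On each fixed sequence, its regret and movement are at most the original expected values. So assume that the algorithm is deterministic.

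In phase $k$, present $Q_k$ until the learner plays a point of $C_k$. Let $n_k$ be the duration of the phase, and put
$$N_k=\sum_{i\le k}n_i,\qquad P_k=\sum_{i<k}n_i(q_k-q_i),\qquad W_k=\Big(1+\frac RV\Big)\prod_{i\le k}(2+r_i).$$
Then $1\le W_k\le T$. We prove by induction that phase $k$ ends, that $N_k\le W_k$, and that $P_k+R\le\varepsilon_kW_k$.

First,
$$P_k+R\le\varepsilon_kr_kW_{k-1}.\tag{2}$$
For $k=1$ this reads $R\le V+R$. For $k\ge2$ it follows from the induction hypothesis and the identity $P_k=P_{k-1}+N_{k-1}(q_k-q_{k-1})$. In particular $P_k+R\le\varepsilon_kW_k$.

Set $m=\lfloor(P_k+R)/\varepsilon_k\rfloor+1$. By (2),
$$N_{k-1}+m\le(1+r_k)W_{k-1}+1\le W_k\le T.$$
Suppose the learner avoids $C_k$ during the first $m$ rounds of the phase, and keep $Q_k$ until round $T$. Earlier phases contribute at least $-P_k$ to the regret. These $m$ rounds contribute more than $m\varepsilon_k>P_k+R$, and later rounds contribute at least zero. This contradicts the regret guarantee. Hence $n_k\le m$, which completes the induction.

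After the last phase, repeat $Q_n$. The learner has visited all caps in order, so it has moved at least $L$. $\square$

**Corollary 4.3 (Characterization).**

1. *There are $c,C>0$ such that, for all large $T$,*
$$\Gamma_f(c\log T)\le\mathsf M_f^*(T)\le dD+d\,\Gamma_f(C\log T).$$
2. *Suppose Algorithm 1 with $R=V$ moves $\mathsf M_T$ on $S_1,\ldots,S_T$. Consider the nested sequences of length $20T^{10}$ formed from these same sets. Any algorithm with expected regret at most $V$ on all of them has expected movement at least $\mathsf M_T/d-D$ on one of them.*

*Proof.* Combine Theorems 4.1 and 4.2. In part 1, run Algorithm 1 with $R=\min\{R_T,V\}$. $\square$

By part 2, the algorithm also adapts to any restriction on the feasible sets. For example, assume the linear growth condition of [11]: $f(x)-v_t\ge\alpha\operatorname{dist}(x,\arg\min_{S_t}f)$ on $S_t$. Projecting backward in time onto successive minimizer sets gives an offline path of length at most $(v_T-v_1)/\alpha$. So Algorithm 1 moves at most $dD+d(v_T-v_1)/\alpha$, which recovers the horizon-independent movement of [11, Theorem 4.6].

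## 5 Evaluating ladders: flat chords of level sets

### 5.1 Two estimates

Let $\Lambda_f(n)$ be the supremum of the total length of at most $n$ segments $I_1,I_2,\ldots\subseteq X$ such that $\max_{I_k}f\le\min_{I_{k+1}}f$ for each $k$. It does not change when $f$ is composed with a strictly increasing function.

**Lemma 5.1 (Upper estimate).** *$\Gamma_f(H)\le\Lambda_f(\lceil2H\rceil)$. If a continuous, strictly increasing function of $f$ is strongly convex, then $\Lambda_f(n)=O(\sqrt n)$.*

*Proof.* Each rung adds at least $\log 2>\frac12$ to the height. Visit a minimizer $u_k$ of $f$ over each $Q_k$. The segment $[u_{k-1},u_k]$ lies in $Q_{k-1}$, so $q_{k-1}\le f\le q_k$ on it. This proves the first claim.

A $\mu$-strongly convex function oscillates by at least $\mu\lambda^2/8$ on a segment of length $\lambda$. The squared lengths of the segments therefore have bounded sum, and Cauchy–Schwarz gives the second claim. $\square$

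For upper bounds obtained through $\Lambda_f$, the factor $d$ can be reduced to $O(\sqrt d)$. In block $k$ of Theorem 4.1, feed the running intersections of the $K_t$ to a fresh copy of the nested chaser of [4], started at $u_{k-1}$ (with $u_0\in X$ arbitrary). These sets contain $u_k$. By [11, Lemma 3.6], the block costs $O(\sqrt d)\|u_k-u_{k-1}\|$, including the move to $u_k$.

All our lower bounds come from the next lemma. It turns a stack of nearly level chords into a ladder.

**Lemma 5.2 (Stacks of chords).** *Let $B\ge1$, $0<\delta\le\min\{\ell,1\}$ and $\varepsilon=\delta/(32B^2)$. Let $t_1<\cdots<t_n$ have gaps at least $\delta$, with $t_n-t_1\le2n\delta$. Let $I_1,\ldots,I_n\subseteq X$ be segments of length at least $\ell$. Let $a_1,\ldots,a_n$ be affine functions that are at most $f$ on the convex hull of these segments. Assume:*

- **(S1)** *$f\le a_k+\varepsilon$ on $I_k$.*
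- **(S2)** *For all $k<j$, $z\in I_k$ and $z'\in I_j$,*
$$a_k(z')-a_k(z)\ge\frac{t_j-t_k}B,\qquad f(z')-f(z)\le B(t_j-t_k),\qquad\|z'-z\|\le B(\ell+t_j-t_k).$$

*Then $\Gamma_f\big(C(n+\log(1/\delta))\big)\ge(n-1)\ell/4$, where $C$ depends only on $B$ and $V$.*

*Proof.* Choose $p_k\in I_k$ successively so that $\|p_{k+1}-p_k\|\ge\ell/2$. Take $Q_k=\operatorname{conv}\{p_k,\ldots,p_n\}$, with every tolerance equal to $\varepsilon$.

For $j>k$, condition (S2) gives $\|p_j-p_k\|\le2B\ell(t_j-t_k)/\delta$. Hence
$$a_k(p_j)-a_k(p_k)\ge\frac{16\varepsilon}\ell\|p_j-p_k\|.$$
Taking convex combinations and using (S1),
$$f(x)\ge f(p_k)-\varepsilon+\frac{16\varepsilon}\ell\|x-p_k\|\qquad(x\in Q_k).$$
So $f(p_k)-\varepsilon\le q_k\le f(p_k)$, and the cap $C_k$ lies within $\ell/8$ of $p_k$. Consecutive caps are therefore at least $\ell/4$ apart.

The height is at most $\log(2+V/\varepsilon)+n\log3+(q_n-q_1)/\varepsilon$. Since $q_n-q_1\le2Bn\delta+\varepsilon$, this is at most $C(n+\log(1/\delta))$. $\square$

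### 5.2 No objective is easier than a strongly convex one

**Theorem 5.3 (Universal lower bound).** *Every nonconstant convex Lipschitz objective has $\Gamma_f(H)=\Omega(\sqrt H)$. Hence $\mathsf M_f^*(T)=\Omega(\sqrt{\log T})$.*

**Proof idea.** A convex level curve can turn by only a bounded angle. By averaging, there is one thin strip in which many level curves are almost straight.

*Proof.* Let $p$ minimize $f$, and take $o\in\operatorname{int}X$ with $f(o)>f(p)$. Every subgradient $g$ at a point $z$ near $o$ satisfies
$$\langle g,o-p\rangle\ge f(z)-f(p)-G\|z-o\|\ge\tfrac12\big(f(o)-f(p)\big).$$
Work in a plane through $o$ and $p$. Use orthonormal coordinates centered at $o$, with the vertical axis along $o-p$. On a small square about $o$, the vertical slope of $f$ lies in $[\sigma,G]$ for some $\sigma>0$.

Put $L=G/\sigma$. For small $r>0$, every level in $[f(o),f(o)+r]$ has a level curve that is the graph of a concave $L$-Lipschitz function over $[-r,r]$. These graphs lie in the middle half of the square.

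*Choice of a strip.* Let $n$ be large and $\delta=r/(2n)$. Consider the $2n$ levels $f(o)+i\delta$, $1\le i\le2n$. Divide $[-r,r]$ into $J=\lceil C_1\sqrt n\rceil$ intervals of length $\ell=2r/J$, with $C_1$ chosen below.

The slope of each graph drops by at most $2L$ in total. So on some interval the drop, averaged over the levels, is at most $2L/J$. By Markov's inequality, at least $n$ levels $t_1<\cdots<t_n$ have drop at most $4L/J$ on that interval.

*The chords.* Let $a_k$ be a supporting affine function of $f$ at the point of level $t_k$ over the midpoint of the interval. Let $I_k$ be the part of the line $\{a_k=t_k\}$ over the interval. This line supports the graph, and lies above it by at most $4L\ell/J$. Thus, on $I_k$,
$$t_k=a_k\le f\le t_k+\eta,\qquad\eta=\frac{4GL\ell}J\le\frac{16GL}{C_1^2}\,\delta.$$
Take $C_1$ large enough that $\eta\le\delta/2$.

Let $j>k$, and let $z'\in I_j$ and $z''\in I_k$ lie on the same vertical line. Then $f(z')-f(z'')$ is between $\frac12(t_j-t_k)$ and $2(t_j-t_k)$. So $z'$ lies above $z''$ by an amount between $(t_j-t_k)/(2G)$ and $2(t_j-t_k)/\sigma$. The vertical slope of $a_k$ is at least $\sigma$, and $I_k$ has length at most $2L\ell$. Hence (S2) holds with $B=\max\{2L,2/\sigma\}$.

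Increasing $C_1$ gives (S1). Lemma 5.2 now yields a ladder of height $O(n)$ and length $\Omega(\sqrt n)$. Corollary 4.3 gives the bound on the movement. $\square$

Thus horizon-independent movement always requires an assumption on the feasible sets. No assumption on a nonconstant objective can provide it.

### 5.3 Level sets that contain a segment

One very flat chord is enough to build a long ladder, even if the neighboring level sets are curved. Convexity forces $f$ to be almost affine on a thin parallelogram near the chord.

**Lemma 5.4 (One flat chord).** *For each $\sigma>0$ there is $C=C(\sigma,G,D,V)$ with the following property. Suppose $\|h\|\ge1/n$ and $f$ oscillates by at most $e^{-Cn}$ on $[m-2h,m+2h]\subseteq X$. Suppose also that $m+w\in X$ and that*
$$\phi(y)=\frac{f(m+yw)-f(m)}y$$
*satisfies $|\phi|\ge\sigma$ on $(0,1]$. Then $\Gamma_f(Cn)\ge(n-1)\|h\|/2$.*

*Proof.* The vectors $h$ and $w$ are linearly independent. Otherwise $m+yw$ would lie on the chord for $y=\min\{1,1/(nD)\}$. This would give $\sigma y\le e^{-Cn}$, which is false for large $C$.

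The function $\phi$ is nondecreasing and $|\phi|\le GD$. Let $N=C_1n$, where $C_1$ is a large integer. For some $s\in\{4^{-1},\ldots,4^{-N}\}$ we have $\phi(4s)-\phi(s)\le2GD/N$. Put $E=e^{-Cn}+4sGD/N$.

For $|x|\le1$ and $s\le y\le2s$, the point $z=m+xh+yw$ is the midpoint of $m+2xh$ and $m+2yw$. Hence $z\in X$ and
$$f(z)\le f(m)+y\phi(s)+E.$$
Apply this bound at $-x$, and use $f(z)\ge2f(m+yw)-f(m-xh+yw)$. This gives
$$f(z)\ge a(z):=f(m)+y\phi(s)-E.$$

Let $\delta=s/n$ and $t_k=k\delta$. Take the $n$ segments $\{|x|\le1,\ y=s+i\delta\}$, $1\le i\le n$, in increasing order of $a$. Take $a_k=a$ and $\ell=2\|h\|$, and set $B=\max\{1/\sigma,D,GD+1\}$.

Choosing first $C_1$ and then $C$ large makes $2E\le\delta/(32B^2)$. Then (S1) and (S2) hold. Since $\log(1/\delta)=O(n)$, Lemma 5.2 finishes the proof. $\square$

**Theorem 5.5 (The largest rate).** *Every objective has $\mathsf M_f^*(T)=O(\log T)$. If $f$ is constant on a nondegenerate segment at a level above its minimum, then $\mathsf M_f^*(T)=\Theta(\log T)$. If $f$ is constant on no nondegenerate segment, then $\mathsf M_f^*(T)=o(\log T)$.*

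*Proof.* The first claim follows from $\Lambda_f(n)\le nD$.

For the second, let $m$ be the midpoint of the segment and let $m+w$ minimize $f$. Then $\phi\le\phi(1)<0$, so Lemma 5.4 applies for all large $n$.

For the third, fix $\eta>0$. By compactness, $f$ oscillates by at least some $c_\eta>0$ on every segment of length at least $\eta$. Hence $\Lambda_f(n)\le n\eta+DV/c_\eta$. Since $\eta$ is arbitrary, $\Lambda_f(n)=o(n)$. $\square$

Lemma 5.4 also removes the constants inside $\Gamma_f$ for a broad class of objectives.

**Proposition 5.6 (Doubling).** *If $f$ is $C^1$ near $X$ and $\nabla f\ne0$ on $X$, then $\Gamma_f(2H)=O(\Gamma_f(H))$. Hence $\mathsf M_f^*(T)=\Theta(\Gamma_f(\log T))$.*

*Proof.* Let $H$ be large and take a ladder of height at most $2H$. It has at most $3H$ rungs. Add $\theta=Ve^{-H/4}$ to every tolerance. For $k\ge2$, the ratio $r_k$ becomes at most $\max\{r_k,1\}$, so the height terms with $k\geq 2$ now sum to at most $4H$.

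Cut the new ladder greedily into at most nine consecutive pieces, in each of which the terms after the first sum to at most $H/2$. Each piece is a ladder of height at most $H/2+\log(2+e^{H/4})\le H$. So some path $(y_k)$ of length at most $9(\Gamma_f(H)+D)$ visits all the enlarged caps.

Let $\lambda$ be the largest length of a segment on which $f$ oscillates by at most $2Ve^{-H/8}$, and let $u_k$ minimize $f$ over $Q_k$. If $\varepsilon_k\ge Ve^{-H/8}$, moving $y_k$ a fraction $e^{-H/8}$ of the way toward $u_k$ puts it in the original cap. Otherwise $\|y_k-u_k\|\le\lambda$. Therefore
$$\Gamma_f(2H)\le9\Gamma_f(H)+6H\lambda+O(1).$$

The set $X$ contains a ball of some radius $r_1$. For each $m\in X$, some point $p$ of this ball has $|\langle\nabla f(m),p-m\rangle|\ge r_1\min_X\|\nabla f\|$. By uniform continuity of $\nabla f$, a fixed small multiple $w$ of $p-m$ satisfies the slope condition of Lemma 5.4, with $\sigma$ independent of $m$.

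Take $n=\lfloor cH\rfloor$ with $c$ small. Either $\lambda<4/n$, or that lemma gives $\Gamma_f(H)\ge(n-1)\lambda/8$. In both cases $H\lambda=O(\Gamma_f(H)+1)$. Theorem 5.3 absorbs the additive constants. $\square$

### 5.4 Norms

For a norm $\nu$ and $0\le\eta\le1$, the inverse modulus of convexity is
$$\omega(\eta)=\max\Big\{\nu(u-u'):\ \nu(u)\le1,\ \nu(u')\le1,\ \nu\big(\tfrac{u+u'}2\big)\ge1-\eta\Big\}.$$
It is nondecreasing and satisfies the classical inequality
$$\omega(\theta\eta)\ge\theta\,\omega(\eta)\qquad(0\le\theta\le1).\tag{3}$$
To see (3), contract an extremal pair by the factor $\theta$ toward the $\nu$-unit vector in the direction of its midpoint. If the midpoint is $0$, any $\nu$-unit vector works.

**Theorem 5.7 (Norm objectives).** *If $f=\nu$ and $0\in\operatorname{int}X$, then*
$$\mathsf M_f^*(T)=\Theta\big(\log T\cdot\omega(1/\log T)\big).$$
*The upper bound holds for every $X$.*

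*Proof.* By (3) and monotonicity, $\omega(\eta)\le(1+n\eta)\,\omega(1/n)$. A segment on which $\nu$ has range $[a,b]$, with $b>0$, therefore has $\nu$-length at most
$$b\,\omega\Big(\frac{b-a}b\Big)\le\big(b+n(b-a)\big)\,\omega(1/n).$$
Summing gives $\Lambda_f(n)=O(n\,\omega(1/n))$. Comparison with Theorem 5.3 also shows that $\omega(1/n)=\Omega(n^{-1/2})$.

For the lower bound, let $u,u'$ attain $\omega(c_1/n)$, where $c_1\le1/8$. Let $a\le\nu$ be a linear function that equals $\nu$ at their midpoint. Then $1-2c_1/n\le a\le\nu\le1$ on $[u,u']$.

Choose $r>0$ with $\{\nu\le2r\}\subseteq X$. Put $\delta=r/n$, $t_k=r+k\delta$, $I_k=t_k[u,u']$ and $\ell=r\|u-u'\|$. On $I_k$,
$$t_k-4c_1\delta\le a\le\nu\le t_k.$$
Thus (S2) holds with $a_k=a$ and with $B$ depending only on $\nu$. Condition (S1) holds once $c_1$ is small. By (3), $\ell=\Omega(\omega(1/n))$, so $\ell\ge\delta$ for large $n$. Lemma 5.2 gives a ladder of height $O(n)$ and length $\Omega(n\,\omega(1/n))$.

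Finally, (3) shows that changing $n$ by a constant factor changes $n\,\omega(1/n)$ by at most a constant factor. Corollary 4.3 completes the proof. $\square$

For the $\ell_p$ norm with $1<p<\infty$, one has $\omega(\eta)=\Theta(\eta^{1/\max\{2,p\}})$ [6, 8]. For $p\in\{1,\infty\}$, one has $\omega=\Theta(1)$. So every exponent of $\log T$ in $[1/2,1]$ is attained by a norm.

## 6 Smooth objectives: a gap and a discrete series

In this section $f$ is convex and at least $C^4$ on an open neighborhood of $X$. Call $o\in X$ *flat* if some unit vector $h$ satisfies
$$\langle\nabla f(o),h\rangle=0\qquad\text{and}\qquad\nabla^2f(o)[h,h]=0.$$
Since $\nabla^2e^f=e^f(\nabla^2f+\nabla f\nabla f^{\top})$, there are no flat points exactly when $e^f$ is strongly convex on $X$.

We assume throughout this section that **no flat point is critical**. Equivalently, any critical point of $f$ in $X$ has a nonsingular Hessian.

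### 6.1 A gap in every dimension

**Lemma 6.1 (Chords along a curve).** *Let $o\in X$ and $\langle\nabla f(o),w\rangle>0$. There are $c_0,C>0$ with the following property. For large $n$, let $1/n\le s_n\le1$ and $1/n\le\ell_n$, with $\ell_n\to0$. Let $\gamma_n:[0,s_n]\to X$ be $C^1$ curves with $\gamma_n\to o$ and $\gamma_n'\to w$ uniformly.*

*Suppose each point $m$ of $\gamma_n$ is the center of a segment in $X$ of length $\ell_n$, orthogonal to $\nabla f(m)$, on which $f\le f(m)+c_0s_n/n$. Then $\Gamma_f(Cn)\ge(n-1)\ell_n/4$ for large $n$.*

*Proof.* Put $\delta=s_n/n$, $t_k=k\delta$ and $m_k=\gamma_n(t_k)$. Let $I_k$ be the given segment at $m_k$. Let $a_k$ be the tangent affine function of $f$ at $m_k$; it is constant on $I_k$. For $k<j$, $z\in I_k$ and $z'\in I_j$,
$$\begin{aligned}a_k(z')-a_k(z)&=\langle\nabla f(m_k),m_j-m_k\rangle+\langle\nabla f(m_k)-\nabla f(m_j),z'-m_j\rangle\\&=\big(\langle\nabla f(o),w\rangle+o(1)\big)(t_j-t_k).\end{aligned}$$
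For $c_0\le1$, the other two inequalities in (S2) follow from $\|m_j-m_k\|\le2\|w\|(t_j-t_k)$. So (S2) holds with $B$ depending only on $f,o,w$. Take $c_0=1/(32B^2)$ and apply Lemma 5.2. $\square$

**Theorem 6.2 (Gap).** *If $X$ has no flat point, then $\mathsf M_f^*(T)=\Theta(\sqrt{\log T})$. Otherwise $\mathsf M_f^*(T)=\Omega(\log^{2/3}T)$.*

*Proof.* The first claim follows from Lemma 5.1 and Theorem 5.3.

Let $o$ be flat in direction $h$, and put $w=\nabla f(o)/\|\nabla f(o)\|$. The function $z\mapsto\nabla^2f(z)[h,h]$ is nonnegative and $C^2$ near $o$, and it vanishes at $o$. It is therefore $O(\|z-o\|^2)$.

Fix a ball in $X$ with center $z_1$ and radius $r_1$, and put $r=n^{-1/3}$. By convexity, $X$ contains the ball $U_n$ with center $o_n=o+r(z_1-o)$ and radius $rr_1$. Take
$$\gamma_n(t)=o_n+tw,\qquad s_n=rr_1/2,\qquad\ell_n=c_1r\quad(c_1\le r_1).$$

At a point $m$ of this curve, let $h_m$ be the normalized projection of $h$ onto $\nabla f(m)^\perp$. Then $\|h_m-h\|=O(r)$. On $U_n$,
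$$\nabla^2f[h_m,h_m]\le2\nabla^2f[h,h]+2\nabla^2f[h_m-h,h_m-h]=O(r^2).$$
The segment of length $\ell_n$ centered at $m$ in direction $h_m$ lies in $U_n$. On it, $f-f(m)=O(c_1^2r^4)$.

Since $s_n/n=r_1r^4/2$, Lemma 6.1 applies when $c_1$ is small. It gives $\Gamma_f(Cn)=\Omega(n^{2/3})$. $\square$

For these objectives, strong convexity is thus necessary for the rate of [11], up to the reparametrization $f\mapsto e^f$. Some smoothness is needed for the gap, since the $\ell_p$ norms with $2<p<3$ have exponents strictly between $1/2$ and $2/3$.

### 6.2 All planar exponents below three quarters

Let $d=2$, let $f$ be $C^\infty$, and let $o$ be a flat point. Use orthonormal coordinates $(x,y)$ centered at $o$, with the $y$-axis along $\nabla f(o)$. Near $o$, the level curve $\{f=f(o)+v\}$ is a smooth graph $y=\varphi(x,v)$. Define
$$\kappa(x,v)=-\varphi_{xx}(x,v)=\frac{f_{xx}+2f_{xy}\varphi_x+f_{yy}\varphi_x^2}{f_y}.\tag{4}$$
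This function is nonnegative and vanishes exactly at flat points. In particular, $\kappa$ and $\nabla\kappa$ vanish at $(0,0)$.

Suppose $\kappa_{xx}(0,0)>0$. The implicit function theorem gives a smooth function $\xi$ with $\xi(0)=0$ and $\kappa_x(\xi(v),v)=0$. By Taylor's theorem,
$$\kappa(x,v)=\kappa_0(v)+\Theta\big((x-\xi(v))^2\big),\qquad\kappa_0(v)=\kappa(\xi(v),v).\tag{5}$$
Since $\kappa_0$ is smooth and nonnegative, it vanishes at $0$ either to an even order $2b$ or to infinite order. The *order* of the flat point is $b$ or $\infty$, respectively. If $\kappa_{xx}(0,0)=0$, we also define the order to be $\infty$.

**Theorem 6.3 (Discrete series).** *Let $d=2$ and let $f$ be $C^\infty$. Suppose that flat points exist and that all of them lie in the interior of $X$.*

1. *If all flat points have finite order, there are finitely many of them. With $b$ the largest order,*
$$\mathsf M_f^*(T)=\Theta\big((\log T)^{\frac{3b-1}{4b-1}}\big).$$
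2. *If some flat point has infinite order, then $\mathsf M_f^*(T)=\Omega(\log^\gamma T)$ for every $\gamma<3/4$.*
3. *For each integer $b\ge1$, the rate in part 1 is attained by $f(x,y)=y+y^2+x^4+x^2y^{2b}$ on a small disc about the origin.*

*Proof.*

*Lower bounds.* Consider a tangent segment of length $\ell$ centered at $(x_0,\varphi(x_0,v))$. By Taylor's theorem, $f$ exceeds its value at the center by at most
$$C\ell^2\max_{|x-x_0|\le\ell}\kappa(x,v).\tag{6}$$

Suppose (5) holds with $\kappa_0(v)=O(v^{2b})$. Use the curve $t\mapsto(\xi(t),\varphi(\xi(t),t))$, along which $f$ increases at unit rate. Take
$$s_n=n^{-1/(4b-1)},\qquad\ell_n=c_1n^{-b/(4b-1)}.$$
For $c_1\le 1$, the quantity (6) is $O(c_1^2n^{-4b/(4b-1)})=O(c_1^2s_n/n)$. For small $c_1$, Lemma 6.1 gives
$$\Gamma_f(Cn)=\Omega\big(n^{(3b-1)/(4b-1)}\big).$$
This proves the lower bound in part 1. If $\kappa_0$ vanishes to infinite order, the same bound holds for every $b$, which proves part 2 in that case.

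Now suppose $\kappa_{xx}(0,0)=0$. Nonnegativity forces $\kappa_{xv}(0,0)=\kappa_{xxx}(0,0)=0$, so $\kappa=O(x^4+v^2)$. Use the curve $t\mapsto(0,\varphi(0,t))$ with $s_n=n^{-1/2}$ and $\ell_n=c_1n^{-1/4}$. Again (6) is $O(c_1^2s_n/n)$, and now $\Gamma_f(Cn)=\Omega(n^{3/4})$. This completes part 2.

*Localizing the upper bound.* By (5), a flat point of finite order is isolated. The set of flat points is compact, so in part 1 it is finite.

Cover $X$ by finitely many open sets of two kinds: balls on which $e^f$ is strongly convex, and boxes in the coordinates $(x,v)$ around the flat points. Choose the boxes small enough that
$$\kappa(x,v)\ge c\big((x-\xi(v))^2+v^{2b}\big).\tag{7}$$
By the Lebesgue number lemma, every segment in $X$ has a subsegment that lies in one of these sets and has at least a fixed fraction of its length. Passing to subsegments preserves the ordering condition in the definition of $\Lambda_f(n)$. So we may treat each set separately. A ball contributes $O(\sqrt n)$, as in Lemma 5.1.

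*One segment near a flat point.* Consider a segment in a box. Let its projection on the $x$-axis be $[x_1,x_2]$, of length $u$. Let its range of $v$-values have length $\Delta$, and let $\bar v$ be an endpoint of that range of largest absolute value.

The segment lies within vertical distance $O(\Delta)$ of the graph of $\varphi(\cdot,\bar v)$. So its length is $O(u+\Delta)$, and
$$\int_{x_1}^{x_2}\kappa(x,\bar v)\min\{x-x_1,x_2-x\}\,dx=2\varphi\big(\tfrac{x_1+x_2}2,\bar v\big)-\varphi(x_1,\bar v)-\varphi(x_2,\bar v)=O(\Delta).$$
With (7), this gives
$$u^4+u^2\bar v^{2b}\le C\Delta.\tag{8}$$

*Summing over segments.* The $v$-ranges of the $n$ segments have disjoint interiors, so $\sum\Delta\le V$. Fix $s>0$.

The segments with $|\bar v|\le s$ have $\sum\Delta\le2s$. By (8) and Hölder's inequality, they have $\sum u=O(n^{3/4}s^{1/4})$.

For the other segments, (8) gives
$$\sum u^2\le C\sum\frac\Delta{\bar v^{2b}}\le C\int_{\mathbb R}\max\{|v|,s\}^{-2b}\,dv=O(s^{1-2b}).$$
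By Cauchy–Schwarz, they have $\sum u=O(n^{1/2}s^{1/2-b})$.

With $s=n^{-1/(4b-1)}$, both sums are $O(n^{(3b-1)/(4b-1)})$. Lemma 5.1 and Corollary 4.3 complete part 1.

*The examples.* Near the origin, $f_{xx}=12x^2+2y^{2b}$ and $f_{yy}\ge2$. Also $f_{xy}^2=16b^2x^2y^{4b-2}\le f_{xx}f_{yy}$. So $f$ is convex there, and it has no critical point there.

We have $\varphi_x=-f_x/f_y=O(|x|(x^2+y^2))$. Hence (4) gives $\kappa=\Theta(x^2+y^{2b})$, and the origin is the only flat point. On the level $v=0$ we have $y=O(x^4)$, so $\kappa_{xx}(0,0)>0$. Symmetry gives $\xi\equiv0$. On the line $x=0$ we have $v=y+y^2$, so $\kappa_0(v)=\Theta(v^{2b})$. The order is therefore $b$. $\square$

## 7 Conclusion

For each convex objective, the movement needed in CONES is governed by the longest ladder of logarithmic height, and a chaser with a decaying tolerance attains this bound. The rate always lies between $\sqrt{\log T}$ and $\log T$. Norms realize every exponent in this range. For smooth objectives without degenerate critical points there is a gap above $1/2$, followed in the plane by a discrete series that accumulates at $3/4$.

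Three questions remain. We have not determined the smooth exponents above $2/3$ when $d\ge3$. The two sides of Corollary 4.3 differ by a factor $d$, and the sharp dimension dependence for a given objective is open. Finally, our characterization uses a positive regret allowance, and we do not know its counterpart when the regret must be nonpositive.
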